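# No Method Solves All Uniformly Nonsingular Symmetric Equations in poly(n, ln κ) Evaluations

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider equations $g(x)=0$ in $\mathbb R^n$ whose Jacobian is symmetric, possibly indefinite, and has singular values in $[1,\kappa]$ at every point. The task is to reduce the residual by the factor $\kappa$, and an evaluation may return derivatives of all orders. We prove three worst-case lower bounds, with absolute constants $c,C>0$. If $n\ge3$ and $\ln\kappa\ge Cn^2$, deterministic methods need $(c\ln\kappa/n^2)^{\lceil n/2\rceil}$ evaluations. If $\kappa\ge C$ and $n\ge\ln^2\kappa$, they need $\kappa^c$ evaluations. If $n\ge3$ and $\ln\kappa\ge Cn^3$, randomized methods need $2^{n/2}$ evaluations. Hence no method, whatever update formula it uses, has a worst-case cost polynomial in $n$ and $\ln\kappa$.

**Keywords:** Symmetric Nonlinear Equations, Broyden's Class, Gauss-Newton, Condition Number, Lower Bounds

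## 1. Introduction

The parameters of a regression model are usually estimated by setting the gradient of a sum of squares to zero. If the parameters are subject to equality constraints, the gradient of a Lagrangian is used instead. Both problems, like general saddle point problems, have the form

$$g(x)=0,\qquad x\in\mathbb R^n, \tag{1.1}$$

where $g=\nabla f$, so that the Jacobian $\nabla g$ is symmetric. Often $n$ is moderate while the condition number $\kappa$ is very large. One then updates a full matrix in the hope that it will absorb the ill conditioning.

Li and Fukushima [1] introduced a Gauss-Newton-based BFGS method for (1.1), which converges globally when the Jacobian is bounded and uniformly nonsingular. Li and Zhao [2] extended it to a range of Broyden's class and solved a regression problem with three parameters in 6 to 12 iterations. Their convergence theorems give no bound on the number of evaluations. Grapiglia and Chorobura [3] obtained evaluation bounds for derivative-free line search methods. Recently Su, Zhang and Zhao [4] proved that, if the Jacobian assumptions hold on all of $\mathbb R^n$, then $O(\kappa^2\ln(1/\epsilon))$ evaluations reduce the residual to a fraction $\epsilon$ of its initial value, in any dimension.

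In two cases the power of $\kappa$ can be avoided. A linear system is determined by $n+1$ evaluations. If the Jacobian is positive definite, cutting plane methods need $O(n\ln(\kappa/\epsilon))$ evaluations [5]. Can some choice of update, or any other method, solve every uniformly nonsingular symmetric equation at a cost polynomial in $n$ and $\ln(\kappa/\epsilon)$?

This paper gives a negative answer, already for $\epsilon=1/\kappa$. Let $T_{\rm det}$ and $T_{\rm ran}$ be the worst-case costs of the best deterministic and randomized methods, as defined in Section 2. We prove

$$T_{\rm det}(n,\kappa)\ge (c\ln\kappa/n^2)^{\lceil n/2\rceil}\qquad(n\ge3,\ \ln\kappa\ge Cn^2), \tag{1.2}$$

$$T_{\rm det}(n,\kappa)\ge\kappa^c\qquad(\kappa\ge C,\ n\ge\ln^2\kappa), \tag{1.3}$$

$$T_{\rm ran}(n,\kappa)\ge2^{\lceil n/2\rceil}\qquad(n\ge3,\ \ln\kappa\ge Cn^3). \tag{1.4}$$

By (1.2), the general problem is harder than the positive definite one even with three unknowns. By (1.3) and [4], the deterministic cost is $\kappa^{\Theta(1)}$ as soon as the dimension reaches $\ln^2\kappa$. Our hard equations have indefinite Jacobians.

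The earlier lower bounds known to us do not decide the question. Those based on linear systems [5] cannot exceed order $n$. The exponential bounds for fixed points [6] and min-max problems [7] do not impose a uniformly nonsingular symmetric Jacobian. The closest result is the deterministic exponential bound of [4] for evaluations confined to a ball. It holds with fixed $\kappa$, and by the upper bound of the same paper that obstruction disappears on the whole space.

Our proof hides each step of a search at the solution of an inner search. This idea was used for Tarski fixed points in [8] and iterated in [9,10], and the adversary argument follows the resisting oracles of [5]. A smooth function built directly in this way need not have a nonsingular Hessian. The main new step repairs this by a triangular change of variables whose coefficients are additional unknowns. It makes the Hessian nonsingular everywhere and reveals nothing about the solution.

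We write $\|\cdot\|$ for the Euclidean norm and the induced operator norm. The first and second derivatives of a function $v$ along a direction $z$ are $Dv[z]$ and $D^2v[z]$. The letters $c,C$ denote positive absolute constants, which may change from line to line.

Section 2 recalls the methods of [1,2] and defines the evaluation model. The hard equations are constructed in Section 3, and their uniform nonsingularity is proved in Section 4. Section 5 establishes the lower bounds.

## 2. The Gauss-Newton-Based Methods [1,2] and the Evaluation Model

With $g_j=g(x_j)$, the methods of [1,2] take steps

$$x_{j+1}=x_j-\alpha_jG_j^{-1}\,\frac{g(x_j+\alpha_{j-1}g_j)-g_j}{\alpha_{j-1}}. \tag{2.1}$$

The steplength $\alpha_j$ is found by backtracking on $\|g\|$. The matrix $G_j$ approximates $\nabla g(x_j)^2$ and is updated by a formula of Broyden's class.

**Assumption A** The map $g$ is the gradient of a function $f\in C^\infty(\mathbb R^n)$, and

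$$\|d\|\le\|\nabla g(x)d\|\le\kappa\|d\|\qquad\forall x,d\in\mathbb R^n. \tag{2.2}$$

In [1,2] such bounds are required only on a convex set containing a level set, so our lower bounds apply under their assumptions too. By the Hadamard–Lévy theorem (see [4, Lemma 2.1]), (2.2) implies that $g$ is a diffeomorphism of $\mathbb R^n$ and

$$\|x-x'\|\le\|g(x)-g(x')\|\le\kappa\|x-x'\|. \tag{2.3}$$

An *evaluation* at $x$ returns $f(x)$ and all derivatives of $f$ at $x$. A *method* knows $n$ and $\kappa$, and chooses each point from the previous answers and, if randomized, from a random seed. This includes (2.1) with any update and any line search, as well as Newton and tensor methods. A method *succeeds* when it evaluates a point with

$$\|g(x)\|\le\|g(0)\|/\kappa. \tag{2.4}$$

Let $T_{\rm det}(n,\kappa)$ be the least $T$ such that some deterministic method succeeds within $T$ evaluations for every $g$ satisfying Assumption A. Define $T_{\rm ran}(n,\kappa)$ in the same way, requiring success with probability at least $1/2$ for every $g$. Both quantities are nondecreasing in $\kappa$. They are also nondecreasing in $n$, since $\frac12\|x'\|^2$ may be added to $f$ in new variables $x'$.

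## 3. Construction

Fix three smooth functions on $\mathbb R$:

- $\chi$ is even, takes values in $[0,1]$, equals $1$ on $[-\frac12,\frac12]$ and vanishes outside $[-\frac34,\frac34]$;
- $\beta$ is nonincreasing, equals $1$ on $(-\infty,0]$ and vanishes on $[\frac12,\infty)$;
- $\zeta$ is even and convex, vanishes on $[-2,2]$, and satisfies $\zeta(r)=|r|-3$ for $|r|\ge4$.

Let $\gamma\in(0,\frac16]$ be a sufficiently small absolute constant. In Sections 3 and 4 the constants $C$ do not depend on $\gamma$.

The construction has $k$ levels. The correct value of the variable $t_i$ is determined by $L$ digits, which are unknown functions of $t_{i+1},\dots,t_k$. A digit is visible only where $t_1,\dots,t_{i-1}$ are nearly correct and $t_i$ agrees with the preceding digits.

**Construction 1** (*A Nested Symmetric Equation*)

Step 0: Choose integers $k,b\ge2$ and numbers $0<\delta\le\gamma$ and $\Delta\ge1$. Put

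$$L=2b,\qquad\rho=\delta^L,\qquad B=\Delta\rho^{-2},\qquad\eta_i=B^{2-2i}.$$

Since $\gamma$ is small, we may assume $B^{1/2}\ge CL^2$ for each constant $C$ in Sections 3 and 4. For $\xi\in\mathbb R^k$ and $0\le i\le k$ define the seminorms

$$|\xi|_i^2=\sum_{j>i}B^{2(j-i)}\xi_j^2,\qquad\text{so that}\qquad|\xi|_{i-1}^2=B^2\big(\xi_i^2+|\xi|_i^2\big).$$

Step 1: For $1\le i\le k$ and $1\le r\le L$, choose smooth functions $a_{ir}$ of $t_{i+1},\dots,t_k$ that vanish when $\max_{j>i}|t_j|\ge3$ and satisfy

$$|a_{ir}|\le1,\qquad|Da_{ir}[\xi]|\le|\xi|_i,\qquad|D^2a_{ir}[\xi]|\le|\xi|_i^2. \tag{3.1}$$

The $a_{kr}$ are constants in $[-1,1]$. We call these functions the *data*, and order the pairs $(i,r)$ lexicographically.

Step 2: Introduce variables $w$, a strictly upper triangular $k\times k$ matrix $W(w)$ and a function $\tau(w)$, in one of two ways.

*Toeplitz variant:* $n=2k-1$, $w\in\mathbb R^{k-1}$, and

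$$\Lambda=B^{64k},\qquad W(w)_{ij}=\Lambda^{j-i}w_{j-i},\qquad\tau=\|w\|^2.$$

*Full variant:* $n=k(k+1)/2$, $w=(w_{ij})_{i<j}$, and

$$\Lambda=B^9,\qquad W(w)_{ij}=\Lambda^{j-i}\frac{w_{ij}}{\sqrt{\eta_i}},\qquad\tau=\|w\|^2+\sum_{i<j}\zeta\Big(\frac{w_{ij}}{\sqrt{\eta_i}}\Big)^2.$$

Step 3: Put $\sigma_{ir}=\beta(L\tau/\eta_i-2L+r)$ and, for $0\le r\le L$,

$$h_{ir}=\gamma\sum_{l=1}^r\delta^{l-1}a_{il},\qquad H_{ir}=\gamma\sum_{l=1}^r\delta^{l-1}\sigma_{il}a_{il},\qquad u_i=t_i-H_{iL}.$$

Step 4: Define

$$e_i=\frac12\sum_{r=1}^L\chi\Big(\frac{t_i-H_{i,r-1}}{\delta^{r-1}}\Big)\Big[(t_i-H_{ir})^2-(t_i-H_{i,r-1})^2\Big],$$

$$\phi(t,w)=\sum_{i=1}^k\eta_i\Big(\frac12t_i^2+e_i\prod_{j<i}\chi(u_j/\rho)\Big). \tag{3.2}$$

Step 5: Let $E=\operatorname{diag}(\Lambda^{2(j-k-1)})_{j=1}^k$ and $V(w)=EW(w)E^{-1}$. For $s\in\mathbb R^k$ put

$$X(s,w)=s-\beta(\|s\|-4)\,\beta(\tau-4)\,V(w)s,\qquad\Theta(s,w)=(X(s,w),w),$$

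$$\Psi(s,w)=\phi(E^{-1}s,w)-2B^3\tau+K_1\zeta(\|s\|)^2-K_2\zeta(\tau),$$

where $K_1=\Lambda^{4k}$ and $K_2=9K_1\sup\|\partial_w^2X\|$. Finally set $f=\Psi\circ\Theta^{-1}$.

We check that $\Theta$ is invertible. Where $\tau\le5$, both variants have $|W_{ij}|\le6\Lambda^{j-i}$, and hence $|V_{ij}|\le6\Lambda^{i-j}$. Summing over diagonals gives $\|V\|\le12/\Lambda$ there. Consequently

$$\|\partial_sX-I\|+\|\partial_s^2X\|\le C/\Lambda\le\tfrac12 \tag{3.3}$$

everywhere, and $\Theta$ is a diffeomorphism. It does not depend on the data. For $x=\Theta(s,w)$ we write $t(x)=E^{-1}s$.

Three further facts will be used. First, since $\delta+\gamma\le\frac13$,

$$|t_i-H_{ir}|\le\delta^r\quad\Longrightarrow\quad|t_i-H_{i,r-1}|\le\tfrac13\delta^{r-1}, \tag{3.4}$$

and the same holds with $h$ in place of $H$.

Second, $\sigma_{ir}=1$ where $\tau\le\eta_i$, and $\sigma_{ir}=0$ where $\tau\ge2\eta_i$. If $\sigma_{ir}(w)<1$, the argument of $\beta$ exceeds $1$ for every later pair. Thus

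$$\sigma_{ir}(w)<1\quad\Longrightarrow\quad\sigma_{i'r'}=0\text{ near }w\text{ for all }(i',r')>(i,r). \tag{3.5}$$

Third, $\tau$ is a sum of squares of functions $v$ with $vD^2v\ge0$, among them the coordinates of $w$. Hence $D^2\tau\ge2\sum(Dv)^2$, and by the Cauchy–Schwarz inequality

$$D^2\tau[\omega]\ge2\|\omega\|^2,\qquad(D\tau[\omega])^2\le2\tau\,D^2\tau[\omega]. \tag{3.6}$$

## 4. Uniform Nonsingularity

Write $\partial_i=\partial/\partial t_i$, $\psi_i=\frac12t_i^2+e_i$ and

$$\mathcal K=\{(t,w):\ \max_j|t_j|\le3,\ \tau(w)\le2\}.$$

**Lemma 4.1** *We have $\psi_i=\frac12u_i^2$ where $|u_i|\le\rho$. Everywhere, $\partial_i^2\psi_i\ge\frac12$ and $|\partial_i\psi_i|\ge\frac12|u_i|$. Outside $\mathcal K$, $\phi=\frac12\sum_i\eta_it_i^2$.*

**Proof.** If $|u_i|\le\rho$, all cutoffs in $e_i$ equal $1$ by (3.4), and the sum telescopes. In general, with $\theta=(t_i-H_{i,r-1})/\delta^{r-1}$ and $\tilde a=\sigma_{ir}a_{ir}$, the $r$th term of $e_i$ is

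$$\delta^{2r-2}\chi(\theta)\big(\tfrac12\gamma^2\tilde a^2-\gamma\tilde a\theta\big). \tag{4.1}$$

Its second derivative in $t_i$ is at most $C\gamma$ in absolute value, and vanishes unless $\frac12\le|\theta|\le\frac34$. By (3.4) this happens for at most one $r$. So $\partial_i^2\psi_i\ge\frac12$. Since $\partial_i\psi_i=0$ at $u_i=0$, the bound on $\partial_i\psi_i$ follows.

If $e_i\prod_{j<i}\chi(u_j/\rho)\ne0$, then (3.4) gives $|t_j|\le1$ for $j\le i$. Also some $\sigma_{ir}a_{ir}\ne0$, so $\tau\le2$ and $|t_j|\le3$ for $j>i$. □

In the next two lemmas, fix $(t,w)\in\mathcal K$. Let $p=\nabla_t\phi(t,w)$, and let $A\ge1$ be the largest index with $\tau(w)\le2\eta_A$. For a direction $z=(\xi,\omega)$ write

$$\tau''=D^2\tau[\omega],\qquad P(\xi)=\sum_{i\le A}\sum_{j>i}B^{14(j-i)}\frac{p_i^2\xi_j^2}{\eta_i}.$$

The first lemma shows that negative curvature in $t$ is controlled by the products $p_i\xi_j$ with $i<j$.

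**Lemma 4.2** *We have $\|p\|\le B^{2k}$, $\|\nabla^2\phi\|\le B^{Ck}$, $|D^2\phi[(0,\omega)]|\le B^3\tau''$ and*

$$D^2\phi[z]\ge B^{-5k}\|\xi\|^2-B^3\tau''-P(\xi). \tag{4.2}$$

**Proof.** Derivatives are taken along $z$ unless stated otherwise. Near the point, $\sigma_{ir}=1$ for $i<A$ and $\sigma_{ir}=0$ for $i>A$. Put

$$\nu_A=(B\tau''/\eta_A)^{1/2},\qquad\nu_i=0\ \ (i\ne A),\qquad N_i=|\xi|_i+\nu_i.$$

By (3.6), $|D\sigma_{ir}|\le\nu_i$ and $|D^2\sigma_{ir}|\le\nu_i^2$. By (3.1), the functions $\sigma_{ir}a_{ir}$ and $H_{ir}$ therefore have first derivatives bounded by $N_i$ and second derivatives bounded by $N_i^2$. The chain rule and (4.1) show that each $v\in\{e_i,\chi(u_i/\rho)\}$ satisfies

$$|v|\le1,\qquad|Dv|^2+|D^2v|\le CB(|\xi_i|+N_i)^2. \tag{4.3}$$

They also give $|D^2\psi_i-\xi_i^2\partial_i^2\psi_i|\le CL(|\xi_i|N_i+N_i^2)$, so that

$$D^2\psi_i\ge\tfrac14\xi_i^2-BN_i^2. \tag{4.4}$$

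The bounds on $p$ and $\nabla^2\phi$ follow from (4.3), the product rule and $\|\nabla^2\tau\|\le C/\eta_k$. Near the point, $\phi$ depends on $w$ only through $e_A$. Hence $|D^2\phi[(0,\omega)]|\le CB\eta_A\nu_A^2\le B^3\tau''$.

To prove (4.2), let $J$ be the least $i\le A$ with $|u_i|\ge\rho/2$, and let $J=A$ if there is none. Near the point,

$$\phi=\frac12\sum_{i<J}\eta_iu_i^2+\eta_J\psi_J+\frac12\sum_{i>J}\eta_it_i^2+R,\qquad R=\sum_{J<i\le A}\eta_ie_i\prod_{J\le j<i}\chi(u_j/\rho). \tag{4.5}$$

Since $|\xi_j|+|\xi|_j\le|\xi|_J$ for $j>J$, and $\eta_i=\eta_JB^{-2(i-J)}$, (4.3) gives

$$|D^2R|\le CB^{-1}\eta_J\big(\xi_J^2+|\xi|_J^2\big)+CB^2\tau''. \tag{4.6}$$

In $R$, only the factor $\chi(u_J/\rho)$ depends on $t_J$. So $|\partial_JR|\le C\rho^{-1}B^{-2}\eta_J\le\eta_J\rho/8$. Define

$$q_i=\eta_iu_i\ \ (i<J),\qquad q_J=\partial_J(\eta_J\psi_J+R),\qquad d_i=Du_i[(\xi,0)]\ \ (1\le i\le k).$$

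Then $|d_i-\xi_i|\le|\xi|_i$. We claim that

$$D^2\phi\ge\frac1{16}\sum_{i=1}^k\eta_id_i^2-B^2\sum_{i\le J}|q_i|\,|\xi|_i^2-B^3\tau''. \tag{4.7}$$

Each term of (4.5) with $i<J$ has second derivative at least $\eta_id_i^2-|q_i||\xi|_i^2$. For the other terms there are two cases.

1\) $|u_J|\ge\rho/2$. Lemma 4.1 gives $|q_J|\ge\eta_J\rho/8$. By (4.4) and (4.6),

$$D^2(\eta_J\psi_J+R)\ge\tfrac18\eta_J\xi_J^2-CB\eta_J|\xi|_J^2-CB^2\tau''.$$

Moreover $\sum_{i\ge J}\eta_id_i^2\le2\eta_J\xi_J^2+3\eta_J|\xi|_J^2$. Since $\rho^{-1}\le B^{1/2}$, we have $CB\eta_J\le B^2|q_J|$, and (4.7) follows.

2\) $|u_J|<\rho/2$. Then $J=A$, $R=0$, $q_J=\eta_Ju_J$, and $d_i=\xi_i$ for $i>J$. Now (4.7) follows from

$$D^2\big(\tfrac12\eta_Ju_J^2\big)\ge\eta_J\big(\tfrac12d_J^2-\nu_J^2\big)-2|q_J|\big(|\xi|_J^2+\nu_J^2\big).$$

It remains to pass from $q,d$ to $p,\xi$. Iterating $|\xi|_{i-1}\le B(|d_i|+2|\xi|_i)$ gives $|\xi|_i\le\sum_{j>i}(2B)^{j-i}|d_j|$. By Cauchy–Schwarz,

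$$|\xi|_i^2\le\sum_{j>i}B^{3(j-i)}d_j^2. \tag{4.8}$$

The case $i=0$ shows that $\frac1{32}\sum_j\eta_jd_j^2\ge B^{-5k}\|\xi\|^2$. For $i\le J$ and $j>i$, the arithmetic-geometric mean inequality gives

$$B^{2+3(j-i)}|q_i|\le B^{i-j}\eta_j+B^{13(j-i)}q_i^2/\eta_i.$$

Since $\sum_{i<j}B^{i-j}\le\frac1{32}$, (4.7) and (4.8) yield

$$D^2\phi\ge B^{-5k}\|\xi\|^2-B^3\tau''-\sum_{i\le J}\sum_{j>i}B^{13(j-i)}\frac{q_i^2d_j^2}{\eta_i}. \tag{4.9}$$

For $i\le J$, (4.5) gives $p_i=q_i+\sum_{l<i}q_l\,\partial_iu_l$, where $|\partial_iu_l|\le B^{i-l}$. By induction, $|q_i|\le\sum_{l\le i}(2B)^{i-l}|p_l|$. Also $|d_j|\le\sum_{m\ge j}B^{m-j}|\xi_m|$. Therefore

$$q_i^2\le2\sum_{l\le i}B^{3(i-l)}p_l^2,\qquad d_j^2\le2\sum_{m\ge j}B^{3(m-j)}\xi_m^2.$$

Substitute these into the last sum of (4.9). Only indices $l\le i<j\le m$ with $l\le A$ occur. The coefficient of $p_l^2\xi_m^2/\eta_l$ is at most $4(m-l)^2B^{13(m-l)}\le B^{14(m-l)}$. So the sum is at most $P(\xi)$. □

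The change of variables will add a term $2y^TW(\omega)\xi$ to the second derivative. The next lemma shows that this term compensates for $P$.

**Lemma 4.3** *Let $y$ solve $(I-W(w))^Ty=p$. For every $\xi$ there is an $\omega$ such that*

$$2y^TW(\omega)\xi-3B^3\tau''\ge P(\xi)-\tfrac12B^{-5k}\|\xi\|^2. \tag{4.10}$$

**Proof.** 1) *Full variant.* For $i\le A$ we have $\|w\|^2\le2\eta_i$, so $\zeta(w_{ij}/\sqrt{\eta_i})$ vanishes near $w$. If $\omega$ is supported in the rows $i\le A$, then $\tau''=2\|\omega\|^2$. The maximum of the left side of (4.10) over such $\omega$ is $S/(6B^3)$, where

$$S=\sum_{l\le A}\sum_{j>l}\Lambda^{2(j-l)}\frac{y_l^2\xi_j^2}{\eta_l}.$$

We have $p_i=y_i-\sum_{l<i}\Lambda^{i-l}w_{li}y_l/\sqrt{\eta_l}$. For $i\le A$, Cauchy–Schwarz gives

$$p_i^2\le(\eta_i+\|w\|^2)\sum_{l\le i}\Lambda^{2(i-l)}\frac{y_l^2}{\eta_l}\le3\eta_i\sum_{l\le i}\Lambda^{2(i-l)}\frac{y_l^2}{\eta_l}.$$

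Hence $P(\xi)\le3S\sum_{m\ge1}(B^{14}/\Lambda^2)^m\le6B^{-4}S\le S/(6B^3)$.

2\) *Toeplitz variant.* By homogeneity, assume $\|\xi\|=1$. Put $M=B^{16k}$, so that $\Lambda=M^4$, $\|p\|\le M$ and

$$P(\xi)\le M\max_{i<j}(p_i\xi_j)^2\le M^3. \tag{4.11}$$

For $|l|<k$ let $c_l=\sum_{j-i=l}p_i\xi_j$. Then $|c_l|\le M$.

Suppose that $\Lambda^l|c_l|\ge M^2$ for some $l\ge1$. Let $Z$ be the upper shift matrix, so that $W(w)=\sum_mw_m(\Lambda Z)^m$. For each real $\alpha$ there is an $\omega$ with

$$W(\omega)=\alpha(I-W(w))(\Lambda Z)^l,\qquad\|\omega\|^2\le\alpha^2(1+\|w\|^2)\le3\alpha^2.$$

The left side of (4.10) is then at least $2\alpha\Lambda^lc_l-18B^3\alpha^2$. For the best $\alpha$ this is at least $M^4/(18B^3)\ge M^3\ge P(\xi)$.

Otherwise $\sum_{|l|<k}\Lambda^l|c_l|\le2kM^2$. We use the Mahler measure $\mathcal M(F)$ of a polynomial $F$, which is the geometric mean of $|F|$ on the unit circle. It is multiplicative and is at most the sum of the absolute values of the coefficients. Conversely, every coefficient is at most $2^{\deg F}\mathcal M(F)$ in absolute value [11].

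The product of the polynomials $\sum_ip_i\Lambda^{-i}\lambda^{k-i}$ and $\sum_j\xi_j\Lambda^j\lambda^{j-1}$ in $\lambda$ has coefficients $\Lambda^lc_l$. Therefore, for all $i,j$,

$$\Lambda^{j-i}|p_i\xi_j|\le4^k\cdot2kM^2\le M^3.$$

For $i<j$ this gives $|p_i\xi_j|\le1/M$. By (4.11), $P(\xi)\le1/M\le\frac12B^{-5k}$, and $\omega=0$ satisfies (4.10). □

**Lemma 4.4** *For all data, in both variants, the singular values of $\nabla^2f(x)$ lie in $[\Lambda^{-Ck},\Lambda^{Ck}]$ for every $x\in\mathbb R^n$.*

**Proof.** Put $\bar y=(\partial_sX)^{-T}\nabla_s\Psi$. Differentiating $\Psi=f\circ\Theta$ twice along $z=(\dot s,\omega)$ gives

$$Q(z):=D^2f[D\Theta[z]]=D^2\Psi[z]-\bar y^TD^2X[z]. \tag{4.12}$$

By the definitions, (3.3) and Lemmas 4.1 and 4.2, the norms of $D\Theta$, $(D\Theta)^{-1}$, $D^2X$ and $\nabla^2\Psi$ are at most $\Lambda^{Ck}$. The same bound holds for $\bar y$ on $\{\|s\|\le5,\ \tau\le5\}$, and $D^2X=0$ outside this set. Thus the matrix of $Q$, and also $\nabla^2f$, has norm at most $\Lambda^{Ck}$.

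Let $\mu=\frac12B^{-5k}$. We show that at every point

$$Q(0,\omega)\le-\|\omega\|^2,\qquad\max_\omega Q(\dot s,\omega)\ge\mu\|\dot s\|^2. \tag{4.13}$$

1\) $(E^{-1}s,w)\in\mathcal K$. Here $\|s\|\le1$ and $\tau\le2$. The terms containing $K_1$ and $K_2$ have zero first and second derivatives, and $X=s-V(w)s$ nearby. With $\xi=E^{-1}\dot s$ and $y=E\bar y$, we get $(I-W(w))^Ty=p$ and

$$Q=D^2\phi[(\xi,\omega)]-2B^3\tau''+2y^TW(\omega)\xi.$$

Since $\|\xi\|\ge\|\dot s\|$, Lemmas 4.2 and 4.3 give (4.13).

2\) $(E^{-1}s,w)\notin\mathcal K$. Near such a point $\phi(E^{-1}s,w)$ is a quadratic form in $s$, with Hessian between $\eta_kI$ and $K_1I$. Hence $\|\bar y\|\le18K_1$ if $\|s\|\le5$. The functions $\zeta(\|s\|)^2$ and $\zeta(\tau)$ are convex.

The vector $D^2X[(\dot s,0)]$ vanishes unless $4\le\|s\|\le5$. In that range the second derivative of $K_1\zeta(\|s\|)^2$ is at least $\frac12K_1\|\dot s\|^2$, which dominates the last term of (4.12) by (3.3). So $Q(\dot s,0)\ge\eta_k\|\dot s\|^2$ in either case.

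The vector $D^2X[(0,\omega)]$ vanishes unless $\|s\|\le5$ and $4\le\tau\le5$. In that range the second derivative of $K_2\zeta(\tau)$ is at least $2K_2\|\omega\|^2$, which dominates the last term of (4.12) by the choice of $K_2$. So $Q(0,\omega)\le-2B^3D^2\tau[\omega]$ in either case. This proves (4.13).

By (4.13), the $w$-block of the matrix of $Q$ is at most $-I$, and its Schur complement is at least $\mu I$. Block elimination gives $\|Q^{-1}\|\le(1+\|Q\|)^2/\mu\le\Lambda^{Ck}$. Since $(\nabla^2f)^{-1}=D\Theta\,Q^{-1}D\Theta^T$, the lemma follows. □

## 5. Lower Bounds

We say that $t\in\mathbb R^k$ *passes test* $(i,r)$ if $|t_i-h_{ir}(t)|<\delta^r$, and *fails* it otherwise. It *reaches* a test if it passes all earlier tests.

**Lemma 5.1** *After $f$ is multiplied by a constant independent of the data, $g=\nabla f$ satisfies Assumption A for every $\kappa\ge\Lambda^{C_0k}$, where $C_0$ is an absolute constant. For such $\kappa$, if $x$ satisfies (2.4), then $t(x)$ passes all tests.*

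**Proof.** By Lemma 4.4, we can scale $f$ so that (2.2) holds with upper bound $\kappa_1=\Lambda^{Ck}$. Define $t^*$ by $t_i^*=h_{iL}(t^*)$ for $i=k,\dots,1$. Near $(t^*,0)$ all $\sigma_{ir}$ equal $1$ and $\phi=\frac12\sum\eta_iu_i^2$. Hence $x^*=(Et^*,0)$ is the zero of $g$, and $\|x^*\|\le1$.

By (2.3) and (2.4), $\|x-x^*\|\le\kappa_1/\kappa$. The function $x\mapsto t_i(x)-h_{iL}(t(x))$ vanishes at $x^*$ and has Lipschitz constant at most $\Lambda^{Ck}$. Since $\rho\ge1/\Lambda$, its absolute value at $x$ is less than $\rho$ if $C_0$ is large. By (3.4), all tests are passed. □

**Lemma 5.2** *If $(i,r)$ is the first test that $t(x)$ fails, then near $x$ the function $f$ does not depend on the data $a_{i'r'}$ with $(i',r')>(i,r)$.*

**Proof.** If some $\sigma_{i'r'}$ with $(i',r')\le(i,r)$ is less than $1$ at the point, then the later data are multiplied by zero nearby, by (3.5).

Otherwise $H_{ir}=h_{ir}$ at the point, so $|t_i-H_{ir}|>\frac34\delta^r$ nearby. By (3.4), $|t_i-H_{il}|>\delta^l$ there for every $l>r$, whatever the later data are. So the terms $r+1,\dots,L$ of $e_i$ vanish, and so does $\chi(u_i/\rho)$. The remaining terms of (3.2) contain no later data. □

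Let $\Omega_i=\{t:|t_j|\le2\text{ for all }j>i\}$. In a finite sequence of points of $\mathbb R^k$, call a point $t$ *new at test* $(i,r)$ if it lies in $\Omega_i$, reaches that test, and satisfies $|t-t'|_i>\Delta$ for every earlier point $t'$ that reaches the test.

**Lemma 5.3** *Suppose that each point of the sequence fails every test at which it is new. If some point passes all tests, then the sequence has at least $b^k$ points.*

**Proof.** Let $U_i(t)=\{t':|t'-t|_i\le2b\Delta\}$. We prove the following statement by induction on $i$:

*If a point $t$ of the sequence passes all tests of levels $1,\dots,i$, and $U_i(t)\subset\Omega_i$, then $U_i(t)$ contains at least $b^i$ points of the sequence.*

The case $i=0$ is trivial. The case $i=k$ is the lemma, because $U_k(t)=\Omega_k=\mathbb R^k$.

Let $i\ge1$. For each $r\in\{2,4,\dots,2b\}$ we form a chain starting at $t$, with distances measured by $|\cdot|_i$. As long as the current point passes $(i,r)$ and lies within $2(b-1)\Delta$ of $t$, it lies in $\Omega_i$ and is not new at $(i,r)$. We then move to an earlier point that reaches $(i,r)$ and is at most $\Delta$ away. The chain is finite, and all its points lie within $(2b-1)\Delta$ of $t$. They pass all tests of lower levels and the test $(i,1)$, so their $i$th coordinates lie in $[-1,1]$.

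We find $b$ points of these chains whose mutual distances in $|\cdot|_{i-1}$ exceed $4b\Delta$. There are two cases.

1\) Some chain ends at distance greater than $2(b-1)\Delta$ from $t$. For each $m=0,\dots,b-1$, it contains a point whose distance from $t$ lies in $[2m\Delta,(2m+1)\Delta]$. These points are at least $\Delta$ apart in $|\cdot|_i$, hence at least $B\Delta>4b\Delta$ apart in $|\cdot|_{i-1}$.

2\) Otherwise, each chain ends at a point $t^{(r)}$ that passes $(i,r-1)$ and fails $(i,r)$. Put $v=t_i-h_{iL}$. Since $|h_{iL}-h_{il}|\le\delta^l/5$,

$$\tfrac45\delta^r\le|v(t^{(r)})|\le\tfrac65\delta^{r-1}.$$

For distinct even $r$ these values differ by at least $\rho$. On the other hand,

$$|v(t')-v(t'')|\le|t_i'-t_i''|+|t'-t''|_i\le2B^{-1}|t'-t''|_{i-1}.$$

So the points $t^{(r)}$ are at least $B\rho/2=\Delta/(2\rho)>4b\Delta$ apart in $|\cdot|_{i-1}$.

In both cases the sets $U_{i-1}(t')$ around the $b$ chosen points are disjoint. If $t''\in U_{i-1}(t')$, then both $|t_i''-t_i'|$ and $|t''-t'|_i$ are at most $2b\Delta/B\le1$. Thus $U_{i-1}(t')\subset U_i(t)\cap\Omega_{i-1}$. By induction each of these $b$ sets contains at least $b^{i-1}$ points. □

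**Theorem 5.1** *Consider the task (2.4) under Assumption A. There is an absolute constant $C$ such that, for all integers $k,b\ge2$:*

*1\) if $n\ge2k-1$ and $\ln\kappa\ge Ck^2b$, then $T_{\rm det}(n,\kappa)\ge b^k$;*

*2\) if $n\ge k(k+1)/2$ and $\ln\kappa\ge Ckb$, then $T_{\rm det}(n,\kappa)\ge b^k$;*

*3\) if $n\ge2k-1$ and $\ln\kappa\ge Ck^3b\ln b$, then $T_{\rm ran}(n,\kappa)\ge b^k$.*

**Proof.** By monotonicity we may take the smallest allowed $n$. Consider a method that makes fewer than $b^k$ evaluations, and the sequence of points $t(x)$ corresponding to them.

For 1) and 2), take $\delta=\gamma$ and let $\Delta$ be a large absolute constant. Start with zero data. At each evaluation, go through the tests in order until one is failed. If the current point $\hat t$ is new at $(i,r)$, add to $a_{ir}$ the function

$$\pm\chi(2|t-\hat t|_i/\Delta).$$

Choose the sign so that $\hat t$ fails the test. This is possible because the two resulting values of $h_{ir}(\hat t)$ are $2\delta^r$ apart. Then answer the evaluation according to the current data.

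The functions added to one $a_{ir}$ have centers more than $\Delta$ apart, so their supports are disjoint. For $i=k$, at most one constant is added. For $i<k$, each function is radial in the variables $B^{j-i}t_j$ and constant near its center. It therefore satisfies (3.1) for a choice of $\Delta$ independent of the dimension. It vanishes when $\max_{j>i}|t_j|\ge3$, since $\hat t\in\Omega_i$ and $\Delta/B<1$. So the data always satisfy the conditions of Step 1.

An earlier point that reaches $(i,r)$ lies outside the added support. An earlier point that does not reach $(i,r)$ is unaffected by Lemma 5.2. Hence all earlier answers, and the outcomes of all tests reached earlier, remain valid.

The method thus produces the same sequence on the final $f$, and this sequence satisfies the hypothesis of Lemma 5.3. No point passes all tests, so by Lemma 5.1 the method does not succeed when $\kappa\ge\Lambda^{C_0k}$. Here $\ln B\le Cb$. The Toeplitz variant gives 1), and the full variant gives 2).

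For 3), use the Toeplitz variant with

$$\delta=\gamma(4b)^{-k},\qquad\lambda=C_1\sqrt k,\qquad\Delta=2\lambda\sqrt k,$$

where $C_1$ is a large absolute constant. The function $\pi(r)=\beta(r-1)-\beta(r)$ is nonnegative, is supported in $[0,\frac32]$, and its integer translates sum to $1$. At level $i$ use the partition of unity

$$\pi_m(t)=\prod_{j>i}\pi\big(B^{j-i}t_j/\lambda-m_j\big),\qquad m\in\mathbb Z^{k-i}.$$

Each support has diameter at most $\Delta$ in $|\cdot|_i$, and at each point some $\pi_m$ is at least $2^{-k}$. Set $a_{ir}=\sum_m\alpha_{irm}\pi_m$, where the sum is over the finitely many $m$ whose support meets $\Omega_i$. The coefficients $\alpha_{irm}$ are independent and uniform on $[-1,1]$. By the product rule,

$$\sum_m|D^l\pi_m[\xi]|\le\Big(\frac C\lambda\sum_{j>i}B^{j-i}|\xi_j|\Big)^l\le|\xi|_i^l\qquad(l=1,2).$$

Together with $\Delta/B<1$, this shows that the data satisfy the conditions of Step 1.

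Fix the seed of the method. Whenever a point reaches a test, reveal the coefficients of that test whose closed supports contain the point. By Lemma 5.2, the revealed coefficients determine the answers.

If the point is new at $(i,r)$, none of these coefficients has been revealed before. Condition on all of them except one whose weight $\pi_m$ is at least $2^{-k}$. The test is passed only if that coefficient lies in an interval of length at most $2^{k+1}\delta/\gamma$. This has probability at most $2^k\delta/\gamma$.

Apply this to the first test, if any, at which each point is new. The hypothesis of Lemma 5.3 is then violated with probability at most $b^k2^k\delta/\gamma=2^{-k}$. By Lemmas 5.1 and 5.3, the method succeeds with probability at most $2^{-k}$. Averaging over the seed, we find fixed data on which its success probability is at most $2^{-k}<\frac12$. Finally $\ln B\le Ckb\ln b$, so $\ln\Lambda^{C_0k}\le Ck^3b\ln b$. □

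**Corollary 5.1** *The bounds (1.2)–(1.4) hold. Moreover, for each fixed $n\ge3$,*

$$T_{\rm ran}(n,\kappa)=\Omega\big((\ln\kappa/\ln\ln\kappa)^{\lceil n/2\rceil}\big)\qquad(\kappa\to\infty).$$

*In particular, under Assumption A no method for the task (2.4) has worst-case cost at most $F(n)(1+\ln\kappa)^a$, for any function $F$ and any exponent $a$ independent of $n$.*

**Proof.** Let $C\ge1$ be the constant of Theorem 5.1. For (1.2), use part 1) with $k=\lceil n/2\rceil$ and $b=\lfloor\ln\kappa/(Ck^2)\rfloor$. For (1.3), use part 2) with $b=2$ and $k=\lfloor\ln\kappa/(2C)\rfloor$. For the randomized bounds, use part 3) with $k=\lceil n/2\rceil$, taking first $b=2$ and then the largest allowed $b$. The last assertion follows by fixing $n\ge3$ with $n>2a$ and letting $\kappa\to\infty$. □

We have not tried to optimize the exponent $c$ in (1.3), and we do not claim that (1.2) is sharp. We leave open whether, in each fixed dimension, the cost under Assumption A is bounded by some power of $\ln\kappa$.

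## 6. References

[1] D. Li and M. Fukushima, "A Globally and Superlinearly Convergent Gauss-Newton-Based BFGS Method for Symmetric Nonlinear Equations," *SIAM Journal on Numerical Analysis*, Vol. 37, No. 1, 1999, pp. 152-172.

[2] X. Li and X. Zhao, "A Gauss-Newton-Based Broyden's Class Algorithm for Parameters of Regression Analysis," *Applied Mathematics*, Vol. 2, 2011, pp. 39-46.

[3] G. N. Grapiglia and F. Chorobura, "Worst-Case Evaluation Complexity of Derivative-Free Nonmonotone Line Search Methods for Solving Nonlinear Systems of Equations," *Computational and Applied Mathematics*, Vol. 40, 2021.

[4] H. Su, L. Zhang and J. Zhao, "First-Order Optimization under Uniform Nondegeneracy: Geometry, Computation, and Information," arXiv:2609.06946, 2026.

[5] A. S. Nemirovsky and D. B. Yudin, "Problem Complexity and Method Efficiency in Optimization," John Wiley & Sons, New York, 1983.

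[6] M. D. Hirsch, C. H. Papadimitriou and S. A. Vavasis, "Exponential Lower Bounds for Finding Brouwer Fixed Points," *Journal of Complexity*, Vol. 5, No. 4, 1989, pp. 379-416.

[7] M. Bernasconi, M. Castiglioni, A. Celli and A. Hollender, "Min-Max Optimization Requires Exponentially Many Queries," arXiv:2605.13806, 2026.

[8] K. Etessami, C. Papadimitriou, A. Rubinstein and M. Yannakakis, "Tarski's Theorem, Supermodular Games, and the Complexity of Equilibria," *Innovations in Theoretical Computer Science*, 2020.

[9] X. Chen, R. Gao, Y. Li, A. Rubinstein and M. Yannakakis, "Tarski Fixed Points in Quasi-FPT Queries," arXiv:2610.07055, 2026.

[10] B. Liu and Z. Wang, "Dimension Amplification for Tarski Fixed-Point Query Lower Bounds," arXiv:2610.05644, 2026.

[11] K. Mahler, "An Application of Jensen's Formula to Polynomials," *Mathematika*, Vol. 7, 1960, pp. 98-100.
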